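\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}

\title{\bf Linear and Exponential Tracking Gains for\\ Multi-agent Systems with Moving Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately $n$ single-integrator followers can track the convex hull of $k$ moving leaders in $R^d$ when they sense relative positions and exchange no messages. The sensing graph is directed and switching. In every window of length $T$, the links lasting at least $\tau$ connect the leaders to all followers, and shorter links may also occur. The followers share a clock and know $n,T,\tau$. If $k=1$ or $d=1$, a memoryless feedback using common coordinate axes has set input-to-state gain $8\sqrt d\,nT$. If $k,d\geq2$ and $T\geq40\tau$, every memoryless locally Lipschitz feedback has gain at least of order $2^{n/2}T$ for small inputs, even if it is nonsmooth, time-varying and dependent on agent identities. When $\tau$ is also a dwell time, we prove the exponential bound for anonymous feedback that is directionally differentiable at the origin. Finally, a protocol with local memory, whose feedback coefficient grows linearly in $n$, has gain $12nT$ for all $k$ and $d$. For $T\geq4\tau$ this is optimal up to an absolute constant, even among deterministic protocols that communicate.
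\end{abstract}

\section{Introduction}

In containment control, a few leaders steer a large group by keeping it inside their convex hull \cite{ji,cao}. The followers usually cannot measure the velocities of the leaders, and their links come and go. Some tracking error is then unavoidable. Its growth with the size of the group decides whether a protocol can be used at scale.

The connectivity needed for a bounded error was identified by Shi, Hong and Johansson \cite{shj}. They extended set input-to-state stability (SISS) to the moving polytope of the leaders. For a neighbor-based rule with bounded weights, they proved that SISS is equivalent to uniform joint L-connectivity. Related results for leaderless networks appear in \cite{mor,sj}. The condition of \cite{shj} does not involve the number of leaders or the dimension of the space, and it is unchanged if all leaders are merged into one node. The accompanying estimate of the SISS gain grows at least exponentially with the number $n$ of followers. This leaves two questions. What is the smallest gain that a protocol can achieve? Are several leaders as easy to follow as one?

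Most known limitations concern restricted classes of rules or fixed graphs. The equal-neighbor rule can need exponential time on directed graphs \cite{ot09,cfn15}. Smooth memoryless averaging needs quadratic time on a line \cite{ot11}, and that paper asks whether smoothness is essential. The cost of relative measurements has been quantified for linear feedback on lattices \cite{bam}, and for nonlinear, communicating controllers on a chain of double integrators \cite{fs}. These results do not rule out a nonlinear containment protocol with polynomial gain. Indeed, we show that for one leader a nonsmooth rule is exponentially better than all rules with state-independent nonnegative weights.

On the positive side, agents that relay messages can reach approximate consensus in a number of rounds linear in $n$ \cite{cfn16,fn}. Containment is also easy with messages, because the followers can forward time-stamped leader positions. In the setting of \cite{shj}, however, a follower only sees where its neighbors are. It cannot tell whether a neighbor carries recent or outdated information. We know of no earlier protocol with polynomial gain in this setting.

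Our results concern single integrators with a common clock, a known bound on $n$, a known connectivity window $T$ and a known link duration $\tau$. They are as follows.
\begin{itemize}
\item For one leader, or on the line, we give a memoryless protocol whose gain is linear in $n$. It uses common coordinate axes (Theorem \ref{thm:box}).

\item With at least two leaders in dimension at least two, and $T\geq 40\tau$, every memoryless locally Lipschitz protocol has exponential gain for small inputs (Theorem \ref{thm:main}). So merging the leaders preserves the connectivity condition but changes the achievable accuracy exponentially. The proof uses some additional links of short duration. Under a prescribed dwell time we obtain the exponential bound for anonymous protocols with directional derivatives at the origin (Theorem \ref{thm:dwell}).

\item With local memory and a feedback coefficient of order $nT/\tau^2$, the gain $12nT$ is attained for any number of leaders in any dimension (Theorem \ref{thm:dyn}). The protocol needs no messages, identifiers, common axes or bound on the inputs. For $T\geq 4\tau$, no deterministic protocol has gain below $(n-1)T/4$, whatever it communicates (Theorem \ref{thm:info}).
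\end{itemize}

Both protocols have two phases of opposite extremal updates, as do the MinMax algorithms of Charron-Bost and Moran \cite{cm}. The second also uses diametral pairs, as does the MidExtremes algorithm \cite{fn}, and it conveys information by movement, an idea known in mobile robotics \cite{ddps}. Here the movement must respect the unknown polytope and tolerate disturbances of unknown size. The lower bound ends with a standard averaging argument over a hidden path. Its main step is geometric: a distant second leader can displace the followers along the polytope so that their feedback does not detect the error normal to it.

Section 2 formulates the problem, and Section 3 collects basic estimates. Sections 4 and 5 treat protocols without and with memory. Section 6 concludes, and two random walk lemmas are proved in the Appendix.

\section{Problem Formulation}

Let $\cV_F=\{1,\dots,n\}$, $n\geq2$, be the followers and $\cV_L=\{\hat1,\dots,\hat k\}$ the leaders. An arc $(j,i)$ means that follower $i$ \emph{sees} node $j\neq i$. No arc enters a leader. A digraph is \emph{L-connected} if every follower is reachable from some leader. A switching signal $\sigma$ assigns a digraph to each $t\geq0$. It is right-continuous and has finitely many switches in bounded intervals. We write $\cN_i(t)$ for the set of nodes seen by $i$ at time $t$.

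\begin{defn}
Let $0<\tau\leq T$. The class $\Sigma(T,\tau)$ consists of the signals such that, for every $t\geq0$, the arcs that are present throughout some subinterval of $[t,t+T)$ of length $\tau$ form an L-connected digraph. The subclass $\Sigma_D(T,\tau)$ consists of those whose switching instants are at least $\tau$ apart.
\end{defn}

\begin{remark}
A signal with dwell time $\tau$ that is uniformly jointly L-connected with window $T_0$ belongs to $\Sigma_D(T_0+2\tau,\tau)$ \cite[Lemma 4.3]{shj}. The class $\Sigma(T,\tau)$ gives the same guarantee on lasting links but does not forbid other, shorter ones.
\end{remark}

The agents move in $R^d$ according to
\begin{equation}\label{sys}
\dot y_l=u_l(t),\quad l=1,\dots,k;\qquad \dot x_i=v_i+w_i(t),\quad i=1,\dots,n.
\end{equation}
The leader velocities $u_l$ and the disturbances $w_i$ are bounded, piecewise continuous and unknown. The control $v_i$ is to be designed. We also write $x_{\hat l}=y_l$, so that $x_j$ is the position of any node $j$. As in \cite{shj}, put
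$$
q(t)=\max_l|u_l(t)|+\max_i|w_i(t)|,\qquad \cL(y)=co\{y_1,\dots,y_k\}.
$$
For a closed convex set $S$, let $|x_i|_S$ be the Euclidean distance from $x_i$ to $S$, and let $|x|_S=\max_{i\in\cV_F}|x_i|_S$. The first two coordinate vectors are $\be_1,\be_2$.

A \emph{protocol} determines $v_i(t)$ from $t$ and the relative positions $x_j(t')-x_i(t')$, where $j\in\cN_i(t')$ and $t'\leq t$. Protocols are deterministic and may depend on $n,k,d,T,\tau$.

\begin{defn}\label{def:static}
A protocol is \emph{static} if
$$
v_i=f_{i,\cN}\big(t,(x_j-x_i)_{j\in\cN}\big),\qquad \cN=\cN_i(t),
$$
where each $f_{i,\cN}$ is continuous except at a locally finite set of times, and is locally Lipschitz in the relative positions, uniformly on bounded time intervals. Write $f_{ij}=f_{i,\{j\}}$. A static protocol is \emph{anonymous} if $f_{ij}$ depends on $(i,j)$ only through whether $j$ is a follower or a leader.
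\end{defn}

A static protocol may thus use identities, common axes and the clock, and it may recognize the leaders. No bound is placed on its Lipschitz constants. The rule of \cite{shj} is static when its weights depend only on time and local relative positions and give the above regularity.

\begin{defn}
A protocol is \emph{SISS over a class $\Sigma$} with bounds $(\beta,\gamma)\in\mathcal{KL}\times\mathcal{K}$ if, for all $\sigma\in\Sigma$, all inputs and all initial positions, the solution of (\ref{sys}) exists for $t\geq0$ and satisfies
\begin{equation}\label{siss}
|x(t)|_{\cL(y(t))}\leq\beta\big(|x(0)|_{\cL(y(0))},t\big)+\gamma(\|q\|_\infty).
\end{equation}
It has \emph{gain} $\Gamma$ if one can take $\gamma(s)=\Gamma s$.
\end{defn}

\begin{remark}
The SISS inequality of \cite{shj} uses the Euclidean norm of the stacked input $z=(u,w)$. Since $q/\sqrt2\leq|z|\leq\sqrt{\max\{n,k\}}\,q$, this choice changes gains by at most a polynomial factor.
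\end{remark}

\section{Basic Estimates}

A convex combination of the leaders with fixed coefficients has speed at most $\max_l|u_l|$. Hence, as in \cite[Lemma 3.1]{shj}, for any point $\zeta$ and $t'\leq t$,
\begin{equation}\label{hull}
\big|\,|\zeta|_{\cL(y(t))}-|\zeta|_{\cL(y(t'))}\big|\leq\int_{t'}^t\max_l|u_l|.
\end{equation}
Our upper bounds use connectivity only through the following standard fact.

\begin{lem}\label{lem:order}
Let $\sigma\in\Sigma(T,\tau)$, and let $I_1,\dots,I_n$ be consecutive intervals of length at least $T$. The followers can be ordered as $j_1,\dots,j_n$ so that each $j_\nu$ sees some fixed node of $\cV_L\cup\{j_1,\dots,j_{\nu-1}\}$ throughout a subinterval of $I_\nu$ of length $\tau$.
\end{lem}

\noindent Proof: The arcs that last for time $\tau$ in $I_\nu$ form an L-connected digraph. One of them therefore leaves $\cV_L\cup\{j_1,\dots,j_{\nu-1}\}$. Let $j_\nu$ be the node it enters. \hfill$\square$

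\medskip
Information may really need time of order $nT$ to cross the network. This gives a benchmark for all protocols.

\begin{theorem}\label{thm:info}
Let $T\geq4\tau$. Every protocol that is SISS over $\Sigma_D(T,\tau)$ has $\gamma(s)\geq(n-1)Ts/4$ for all $s>0$. This remains true if the agents know their absolute positions and send arbitrary messages along the arcs.
\end{theorem}

\noindent Proof: Use the path $\hat1\to1\to\dots\to n$. Activate the arcs entering odd followers on the intervals $[\nu T/2,\nu T/2+T/4)$, $\nu=0,1,\dots$, and the other arcs at all other times. Start every agent at the origin, and take $w=0$. Consider two runs, in which all leaders have velocity $s\be_1$ and $-s\be_1$, respectively.

The arc entering $i+1$ is absent on $[(i-1)T/4,iT/4)$. By induction, follower $i$ behaves identically in the two runs until time $(i-1)T/4$. At time $(n-1)T/4$ the leader positions in the two runs are $(n-1)Ts/2$ apart. In one run, follower $n$ is at least half this distance from the leaders. \hfill$\square$

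\medskip
With two or more leaders, SISS forces a follower that sees a single node to move straight toward it or to rest.

\begin{lem}\label{lem:form}
Let $k\geq2$ and $T\geq3\tau$, and let a static protocol be SISS over $\Sigma_D(T,\tau)$. At every time $t$ at which its laws are continuous,
$$
f_{i,\emptyset}(t)=0,\qquad f_{ij}(t,r)=a_{ij}(t,r)\,r\quad\text{with a scalar }a_{ij}(t,r)\geq0 .
$$
\end{lem}

\noindent Proof: Take zero inputs. By (\ref{siss}), if all followers start in $\cL(y)$, they stay there. Let each follower always see exactly one fixed leader, except that on $[t,t+\tau)$ the set $\cN_i$ is replaced by $\{j\}$ or $\emptyset$. Such signals belong to $\Sigma_D(T,\tau)$. If all agents start at the origin, none can move. This gives $f_{i,\emptyset}(t)=0$ and $f_{ij}(t,0)=0$ for all $i,j$ and all times of continuity.

Now let $r\neq0$, and place $j$ at $r$. If $j$ is a follower, place the leader that it sees at $r$ as well. Place all other agents at the origin, and let the followers there see a leader at the origin. By uniqueness of solutions, nobody moves before time $t$. Afterwards $x_i$ must remain in the segment $[0,r]$. Its right derivative at $t$, which is $f_{ij}(t,r)$, is therefore a nonnegative multiple of $r$. \hfill$\square$

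\section{Static Protocols and the SISS Gain}

\subsection{Main results}

We begin with a design. Let $K=\tau^{-1}\ln(2n)$ and $P=nT$, and let $[\,\cdot\,]_+$ denote the coordinatewise positive part. For $\nu=0,1,\dots$, set
\begin{equation}\label{ratchet}
v_i=\begin{cases}
\ \ K\sum_{j\in\cN_i(t)}[x_j-x_i]_+,& t\in[2\nu P,(2\nu+1)P),\\[2pt]
-K\sum_{j\in\cN_i(t)}[x_i-x_j]_+,& t\in[(2\nu+1)P,(2\nu+2)P).
\end{cases}
\end{equation}
This protocol is static, anonymous and globally Lipschitz. Let $\cB(y)$ be the smallest axis-parallel box containing the leaders.

\begin{theorem}\label{thm:box}
Under (\ref{ratchet}), for every $\sigma\in\Sigma(T,\tau)$,
$$
|x(t)|_{\cB(y(t))}\leq\sqrt d\,\Big(2^{-\lfloor t/(2nT)\rfloor}|x(0)|_{\cB(y(0))}+8nT\|q\|_\infty\Big).
$$
If $k=1$ or $d=1$, then $\cB(y)=\cL(y)$, so (\ref{ratchet}) is SISS over $\Sigma(T,\tau)$ with gain $8\sqrt d\,nT$.
\end{theorem}

In all remaining cases, no static protocol comes close to this bound.

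\begin{theorem}\label{thm:main}
Let $k,d\geq2$, $n\geq3$ and $T\geq40\tau$. Suppose that a static protocol is SISS over $\Sigma(T,\tau)$ with bounds $(\beta,\gamma)$. Put
$$
G=2^{\lfloor(n-1)/2\rfloor}\ \text{ in general},\qquad
G=\max\Big\{2,\frac{T}{32\tau}\Big\}^{n-2}\ \text{ if the protocol is anonymous}.
$$
Then, for all sufficiently small $s>0$,
\begin{equation}\label{lower}
\gamma(s)\geq\frac{GT}{48}\,s,\qquad \beta\Big(s,\frac{GT}{6}\Big)\geq\frac s4 .
\end{equation}
If the laws $f_{ij}$ are globally Lipschitz, uniformly on bounded time intervals, then (\ref{lower}) holds for all $s>0$.
\end{theorem}

The second inequality says that convergence takes exponential time even for stationary leaders. In the proof $w=0$, and no follower ever sees two nodes at once. The signal has finitely many switches, so it has a positive dwell time, but this may be much smaller than $\tau$. The next result prescribes the dwell time.

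\begin{theorem}\label{thm:dwell}
Let $k,d\geq2$, $n\geq13$ and $T\geq16\tau$. Suppose that an anonymous static protocol is SISS over $\Sigma_D(T,\tau)$. Suppose also that, for each $t$, its law $f_{ij}(t,\cdot)$ between followers has one-sided directional derivatives at the origin. Then, for all sufficiently small $s>0$,
$$
\gamma(s)\geq2^{\lfloor(n-1)/2\rfloor-9}\,Ts .
$$
\end{theorem}

The differentiability assumption holds for smooth laws, for finite maxima and minima of smooth laws, and for positively homogeneous laws.

\begin{remark}\label{rem:finite}
A finite gain is always attainable. Take $v_i=\sum_{j\in\cN_i(t)}(x_j-x_i)/((n+k)T)$. Run a random walk backward in time from $(i,t)$. It jumps to each node seen at rate $1/((n+k)T)$, and stops at a leader or at time $0$. Then $x_i(t)$ is the expectation of the position at which the walk stops plus the disturbance integrated along the walk. By convexity and (\ref{hull}), the error is at most the initial error times the probability of reaching time $0$, plus $\|q\|_\infty$ times the expected lifetime.

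The total jump rate is at most $1/T$. By Lemma \ref{lem:order}, the walk therefore reaches a leader in any period of length $nT$ with probability at least $e^{-n}(\tau/((n+k)T))^n$. So this protocol has gain $nT\,(e(n+k)T/\tau)^n$. In particular, the exponent $n-2$ of $T/\tau$ in Theorem \ref{thm:main} cannot be raised above $n$.
\end{remark}

\begin{remark}
Inequality (\ref{siss}) must hold for all leader positions, and both lower bounds use this. In their proofs the distance between the leaders is extremely large compared with $sT$. They do not exclude better estimates that depend on this ratio.
\end{remark}

\subsection{Proof of Theorem \ref{thm:box}}

The coordinates are decoupled, so we first take $d=1$. Let $s=\|q\|_\infty$ and $\underline y=\min_l y_l$. Let $E^-=\max_i[\underline y-x_i]_+$ be the largest excess below the leaders, and define $E^+$ symmetrically.

When $E^->0$, every lowest node is a follower and its control is nonnegative. Hence $\dot E^-\leq s$ almost everywhere. Likewise $\dot E^+\leq s$.

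Consider a phase $[t_0,t_0+P]$ governed by the first line of (\ref{ratchet}). Put $E=E^-(t_0)$ and, for every node $j$,
$$
\zeta_j(t)=x_j(t)-\underline y(t_0)+s(t-t_0).
$$
Each $\zeta_j$ is nondecreasing in this phase. Thus $\zeta_j\geq0$ for leaders and $\zeta_j\geq-E$ for followers. While $i$ sees $j$, we have $\dot\zeta_i\geq K(\zeta_j-\zeta_i)$. If this lasts for time $\tau$ and $\zeta_j\geq-c$ with $c\geq0$, then $\zeta_i\geq-c-Ee^{-K\tau}$ for the rest of the phase.

By Lemma \ref{lem:order} and induction, every follower has $\zeta_i(t_0+P)\geq-nEe^{-K\tau}=-E/2$. Since $\underline y(t_0+P)\leq\underline y(t_0)+Ps$,
$$
E^-(t_0+P)\leq E^-(t_0)/2+2Ps .
$$
The same holds for $E^+$ in the other phases. Therefore
$$
E^\pm(2(\nu+1)P)\leq E^\pm(2\nu P)/2+3Ps,
$$
and so $E^\pm(t)\leq2^{-\lfloor t/(2P)\rfloor}E^\pm(0)+8Ps$. For general $d$, each coordinate has $E^\pm(0)\leq|x(0)|_{\cB(y(0))}$, and combining the coordinates gives the factor $\sqrt d$. \hfill$\square$

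\subsection{Proof of Theorem \ref{thm:main}}

In the general case put $\Delta=2$ and $m=\lfloor(n-1)/2\rfloor$. In the anonymous case put $\Delta=\lfloor T/(16\tau)-1/2\rfloor$ and $m=n-2$. In both cases $\Delta\geq2$, $\Delta^m\geq G$ and $2(2\Delta+1)\tau\leq T/4$. Let
$$
H=\lfloor\Delta^m/2\rfloor\geq G/3,\qquad N=(2\Delta+1)H .
$$
We first describe a schedule that defeats all linear updates. We then force the given protocol to act almost linearly on that schedule.

\medskip\noindent{\bf Step 1: the schedule.}
Divide $[0,HT/2)$ into $H$ \emph{rounds} of length $T/2$. The first half of each round is its \emph{drift interval}. Each round ends with $2\Delta+1$ consecutive \emph{slots} of length $2\tau$, labeled
$$
(0,1),\dots,(0,\Delta),\ (1,1),\dots,(1,\Delta),\ \ast .
$$
Number all slots $p=1,\dots,N$ in order of time.

A \emph{key} is a word $\kappa\in\{1,\dots,\Delta\}^m$. It determines a \emph{chain} of distinct followers $i_0,\dots,i_m$, and the other followers form the \emph{pool}. For $1\leq\ell\leq m$ and $1\leq b\leq\Delta$ we also specify a follower $g(\ell,b)$, which equals $i_\ell$ if $b=\kappa_\ell$ and lies in the pool otherwise.
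\begin{itemize}
\item In the general case, fix $1+\Delta m\leq n$ distinct followers $i_0$ and $g(\ell,b)$ independently of the key, and put $i_\ell=g(\ell,\kappa_\ell)$.
\item In the anonymous case, fix the chain. The pool is the one remaining follower, and this determines $g$.
\end{itemize}

Each slot has \emph{listeners}, and each listener has one \emph{source}. In slot $(\pi,b)$, the listeners are the $i_\ell$ with $\ell<m$ and $\ell\equiv\pi\pmod2$, and the source of $i_\ell$ is $g(\ell+1,b)$. In slot $\ast$, the listeners are the pool followers, and their source is $i_0$. No source is a listener in the same slot, and $i_m$ is never a listener.

Suppose that numbers $\alpha_{ij}^p\in[0,1]$ are given. Consider scalars $\bar\eta_i$ with $\bar\eta_{i_m}\equiv0$. In slot $p$, each listener $i$ with source $j$ performs
\begin{equation}\label{ideal}
\bar\eta_i\leftarrow(1-\alpha_{ij}^p)\bar\eta_i+\alpha_{ij}^p\bar\eta_j .
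\end{equation}
For $E>0$, we consider two ways of driving the variables $\bar\eta_i$, $i\neq i_m$:
\begin{itemize}
\item[(a)] they start at $0$ and increase by $E/H$ in each drift interval;
\item[(b)] they start at $E$ and do not change in the drift intervals.
\end{itemize}

\begin{lem}\label{lem:key}
Suppose that the $\alpha_{ij}^p$ do not depend on the key and, in the anonymous case, do not depend on $(i,j)$. Then there is a key for which, in both (a) and (b), every pool follower has $\bar\eta_i\geq E/2$ after round $H$.
\end{lem}
Proof: See Appendix A.1. \hfill$\square$

\medskip\noindent{\bf Step 2: positions and scales.}
Put $y_1(0)=0$ and $y_l(0)=D\be_1$ for $l\geq2$, and take $w=0$. We consider two runs.
\begin{itemize}
\item[(a)] All followers start at the origin. All leaders have velocity $-s\be_2$ in the drift intervals and rest otherwise. Put $E=HTs/4$.
\item[(b)] All followers start at $s\be_2$, and the leaders rest. Put $E=s$.
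\end{itemize}
Until time $HT/2$, arcs will occur only in slots, and each follower will see at most one node at a time. By Lemma \ref{lem:form}, a follower either rests or moves toward the node it sees. We can therefore write
$$
x_i-y_1=\xi_i\be_1+\eta_i\be_2,\qquad 0\leq\xi_i\leq D,\quad0\leq\eta_i\leq E.
$$
The \emph{height} $\eta_i$ is the distance from $x_i$ to $\cL(y)$.

Let $\Lambda$ be a Lipschitz constant of all $f_{ij}(t,\cdot)$ on $\{|r|\leq2D\}$ for $t\leq HT/2$. Define
$$
C=e^{\Lambda\tau},\qquad\omega=\frac1{8NC},\qquad\rho_p=\frac E\omega\Big(\frac4\omega\Big)^{p-1}.
$$
We require
\begin{equation}\label{scale}
\rho_{N+1}\leq D .
\end{equation}
For $D=1$ this holds for all sufficiently small $s$. In the globally Lipschitz case, $\Lambda$ can be taken independent of $D$, so (\ref{scale}) holds for any given $s$ once $D$ is large. Condition (\ref{scale}) implies $E\leq D$, so all relative positions have norm at most $2D$.

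The numbers $\alpha_{ij}^p$ come from two reference motions. First, place $i$ at $y_1$ and let it see only $\hat2$ during the first half of slot $p$. Call $i$ \emph{mobile in slot $p$} if it travels at least $2\rho_p$. If it is not mobile, put $\alpha_{ij}^p=0$. If it is mobile, place it at $x_j+\rho_p\be_1$ and let it see only the resting follower $j$ during the second half of slot $p$. Let $\alpha_{ij}^p$ be the fraction of the distance to $j$ that it covers.

These numbers satisfy the hypothesis of Lemma \ref{lem:key}. Fix a key provided by that lemma.

\medskip\noindent{\bf Step 3: the arcs.}
Follower $i_m$ sees $\hat1$ throughout each slot $\ast$. Apart from this, only listeners receive arcs. In particular, every source rests during its slot. We construct the arcs slot by slot, maintaining
\begin{equation}\label{inv}
\xi_i\leq\omega\rho_p\quad\text{for all followers $i$ at the start of slot }p .
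\end{equation}
This is true for $p=1$.

Let $i$ be a listener in slot $p$, with source $j$. Since $E\leq\omega\rho_p$, it starts within $2\omega\rho_p$ of $y_1$. By Gronwall's inequality, as long as it sees only $\hat2$ in the first half of the slot, it stays within $2C\omega\rho_p\leq\rho_p/4$ of the first reference motion. There are two cases.
\begin{itemize}
\item[1)] Follower $i$ is not mobile. Let it see $\hat2$ throughout the first half of the slot, and nobody in the second half. Then $\xi_i\leq9\rho_p/4$ throughout the slot.

\item[2)] Follower $i$ is mobile. Seeing $\hat2$ throughout the first half would bring it to $\xi_i\geq7\rho_p/4>\xi_j+\rho_p$. It starts with $\xi_i<\xi_j+\rho_p$. Let it see $\hat2$ until the first instant at which
$$
\xi_i=\xi_j+\rho_p ,
$$
and then nobody until the middle of the slot. Let it see $j$ throughout the second half.
\end{itemize}
In both cases $\xi_i\leq3\rho_p\leq\omega\rho_{p+1}$ during the slot, so (\ref{inv}) is preserved.

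After round $H$, let every follower see $\hat1$ forever. In each round, the following arcs last for time at least $\tau$: an arc from $\hat1$ to $i_m$; for each $\ell<m$, an arc from $i_{\ell+1}$ or $\hat2$ to $i_\ell$; and an arc from $i_0$ or $\hat2$ to each pool follower. They form an L-connected digraph. Every window of length $T$ contains an interval $[\nu T/2,(\nu+1)T/2)$. Hence the signal belongs to $\Sigma(T,\tau)$.

\medskip\noindent{\bf Step 4: the heights.}
Suppose that listener $i$ covers a fraction $\varphi$ of its distance to $\hat2$ in the first half of slot $p$. Its first coordinate is then at least $\varphi D$. So $\varphi\leq3\rho_p/D\leq\omega$ by (\ref{scale}), and its height decreases by at most $\omega E$.

If $i$ is mobile, the second half starts with $x_j-x_i$ equal to
$$
r=-\rho_p\be_1+(\eta_j-\eta_i)\be_2
$$
and ends with $x_j-x_i=(1-\alpha)r$ for some $\alpha\in[0,1]$. The second reference motion starts with $\bar r=-\rho_p\be_1$ and ends with $(1-\alpha_{ij}^p)\bar r$. Since $|r-\bar r|\leq E\leq\omega\rho_p$, Gronwall's inequality gives
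$$
|(1-\alpha)r-(1-\alpha_{ij}^p)\bar r|\leq C\omega\rho_p .
$$
Comparing first coordinates, we find $|\alpha-\alpha_{ij}^p|\leq C\omega$.

Now let $\eta_i,\eta_j$ be the heights at the start of the slot, and $\eta_i^+$ the height of $i$ at its end. As $(1+C)\omega\leq1/(4N)$, in both cases
$$
\eta_i^+\geq(1-\alpha_{ij}^p)\eta_i+\alpha_{ij}^p\eta_j-\frac E{4N}.
$$
For $i\neq i_m$, the initial values and the drift increments of $\eta_i$ and $\bar\eta_i$ agree. Also $\eta_{i_m}\geq0=\bar\eta_{i_m}$. By induction and (\ref{ideal}), $\eta_i\geq\bar\eta_i-pE/(4N)$ for every $i$ after slot $p$. The pool is nonempty, so Lemma \ref{lem:key} yields
$$
|x(HT/2)|_{\cL(y(HT/2))}\geq E/4 .
$$

In run (a), the initial error is zero and $\|q\|_\infty=s$. Thus $\gamma(s)\geq HTs/16\geq GTs/48$. In run (b), the initial error is $s$ and $q=0$. Thus $\beta(s,GT/6)\geq\beta(s,HT/2)\geq s/4$. \hfill$\square$

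\begin{remark}
For a linear rule $v_i=\sum_{j\in\cN_i(t)}a_{ij}(t)(x_j-x_i)$ with $a_{ij}\geq0$, the fraction covered in a slot does not depend on the positions. We can then omit the arcs from $\hat2$ and let every listener see its source in the second half of the slot. So for these rules (\ref{lower}) holds already for $k=d=1$ and over $\Sigma_D(T,\tau)$. Protocol (\ref{ratchet}) escapes this bound by reacting to the direction of the error. The second leader hides that direction.
\end{remark}

\subsection{Proof of Theorem \ref{thm:dwell}}

By Lemma \ref{lem:form}, the law between followers is $a(t,r)r$ with $a\geq0$. By assumption, the limits
$$
a^\pm(t)=\lim_{\rho\downarrow0}a(t,\pm\rho\be_1)
$$
exist for almost every $t$. Put $m=\lfloor(n-1)/2\rfloor\geq6$ and $H=2^{m-6}$.

Rename $2m+1$ followers as $-m,\dots,m$, and start follower $i$ at $i\lambda\be_1$, where $\lambda=\sqrt s$. Start $\hat1$ at $-m\lambda\be_1$ and the other leaders at $m\lambda\be_1$. All leaders have velocity $-s\be_2$, and $w=0$. Followers $-m$ and $m$ always see only $\hat1$ and $\hat2$, respectively. If $n$ is even, the remaining follower starts at $y_1$, always sees only $\hat1$, and is seen by nobody.

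Divide $[0,HT/2)$ into $H$ rounds, each consisting of eight slots of length $T/16$. Fix a round, and let $A_b^\pm$ be the integral of $a^\pm$ over its slot $b$. Suppose that $\sum_bA_b^+\geq\sum_bA_b^-$; otherwise use the mirror image of the following arcs. Let $b'$ and $b''$ be the two slots with the smallest values of $A_b^++A_b^-$.
\begin{itemize}
\item Each $i$ with $0<i<m$ sees $i-1$ throughout the round.
\item Each $i$ with $-m<i\leq0$ sees $i-1$ in slot $b'$ if $i$ is even, and in slot $b''$ if $i$ is odd.
\item Each $i$ with $-m<i<0$ sees $i+1$ in the other six slots.
\end{itemize}
After round $H$, each $i$ with $|i|<m$ sees $\hat1$. This signal belongs to $\Sigma_D(T,\tau)$ and does not depend on $s$.

On $[0,HT/2]$, consider the linear system with $\bar\zeta(0)=0$, $\bar\zeta_{\pm m}\equiv0$ and, for $|i|<m$,
\begin{equation}\label{limit}
\dot{\bar\zeta}_i=\begin{cases}1+a^\pm(t)(\bar\zeta_{i\pm1}-\bar\zeta_i)&\text{if $i$ sees }i\pm1,\\ 1&\text{if $i$ sees nobody.}\end{cases}
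\end{equation}

\begin{lem}\label{lem:line}
The solution of (\ref{limit}) satisfies $\bar\zeta_0(HT/2)\geq HT/4$.
\end{lem}
Proof: See Appendix A.2. \hfill$\square$

\medskip
Let $\xi_i$ be the first coordinate of $x_i$, and $\eta_i$ its height above the line through the leaders. For $t\leq HT/2$ we have $\xi_{\pm m}=\pm m\lambda$, $|\xi_i|\leq m\lambda$ and $0\leq\eta_i\leq\lambda^2HT/2$. For small $\lambda$, all relative positions thus lie in the unit ball. Let $\Lambda$ be a Lipschitz constant of the laws on this ball for $t\leq HT/2$. Then all weights are at most $\Lambda$.

While the gaps $h_i=\xi_{i+1}-\xi_i$ are positive, they satisfy $\dot h_i\geq-2\Lambda h_i$. Hence
$$
\lambda e^{-\Lambda HT}\leq h_i(t)\leq2m\lambda,\qquad t\leq HT/2 .
$$
Suppose that $i$ sees $j=i\pm1$, at relative position $r=\pm h\be_1+(\eta_j-\eta_i)\be_2$. Comparing the first coordinates of the law at $r$ and at $\pm h\be_1$ gives
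$$
|a(t,r)-a(t,\pm h\be_1)|\leq\Lambda|\eta_j-\eta_i|/h=O(\lambda).
$$
So, as $\lambda\to0$, the weights along the trajectory converge boundedly and almost everywhere to the weights in (\ref{limit}).

The functions $\eta_i/s$ satisfy (\ref{limit}) with the actual weights and with nonnegative boundary values. Replacing the boundary values by zero can only decrease the solution. By dominated convergence and Gronwall's inequality, the resulting solution tends to $\bar\zeta$. By Lemma \ref{lem:line}, for all small $s$,
$$
\gamma(s)\geq\eta_0(HT/2)\geq HTs/8=2^{m-9}Ts .
$$
This proves the theorem. \hfill$\square$

\section{Memory and the Optimal SISS Gain}

\subsection{Main results}

We now allow each follower to store a vector $c_i\in R^d$, which represents the segment from $x_i$ to $x_i+c_i$. The follower shows this segment to its observers by traversing it quickly.

The protocol alternates between two phases. In the first, the followers keep the longest segment that they can form. At its end, the length of a follower's segment bounds its distance to the polytope. In the second, they adopt the shortest segment that they see. A leader automatically shows a very short segment, so every follower ends with a short one. That segment need not come from a leader, but its length certifies that it lies near the polytope.

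Put
$$
\delta=\tau/2,\qquad N=n\lceil T/\delta\rceil,\qquad\theta=\delta/(2N),\qquad t_p=p\delta .
$$
In this section a \emph{slot} is an interval $[t_p,t_{p+1})$, and time is divided into \emph{epochs} of $2N$ slots. Each follower sets $c_i=0$ at the start of each epoch. In slot $p$, follower $i$ proceeds as follows.
\begin{enumerate}
\item On $[t_p,t_p+\theta)$, it applies $v_i=c_i/\theta$.

\item Let $\cO_i(p)$ consist of $i$ and the nodes that it sees throughout $[t_p,t_p+\theta]$. For $j\in\cO_i(p)$, it computes
$$
r_{ij}=x_j(t_p)-x_i(t_p),\qquad c_{ij}=x_j(t_p+\theta)-x_i(t_p+\theta)-r_{ij}+c_i .
$$
The points $r_{ij}$ and $r_{ij}+c_{ij}$, $j\in\cO_i(p)$, are its \emph{candidates}.

\item In the first $N$ slots of an epoch, it chooses candidates $a,b$ that maximize $|b-a|$. In the last $N$ slots, it chooses $j\in\cO_i(p)$ that minimizes $|c_{ij}|$, and puts $a=r_{ij}$ and $b=r_{ij}+c_{ij}$. Ties are broken arbitrarily.

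\item On $[t_p+\theta,t_{p+1})$, it applies $v_i=(a-c_i)/(\delta-\theta)$. At $t_{p+1}$, it replaces $c_i$ by $b-a$.
\end{enumerate}

\begin{theorem}\label{thm:dyn}
For all $k,d\geq1$ and every $\sigma\in\Sigma(T,\tau)$, this protocol gives
$$
|x(t)|_{\cL(y(t))}\leq\begin{cases}|x(0)|_{\cL(y(0))}+12nT\|q\|_\infty,&0\leq t<3nT,\\ 12nT\|q\|_\infty,&t\geq3nT.\end{cases}
$$
In particular, it is SISS over $\Sigma(T,\tau)$ with gain $12nT$. For zero inputs, all followers lie in the polytope from time $3nT$ on.
\end{theorem}

\begin{remark}
Each follower may use its own fixed orthonormal frame, and it need not distinguish leaders from followers. It must be able to match its two measurements of a node that stays in view. It carries only $c_i$ from one slot to the next. The price is fast motion: the coefficient $1/\theta$ is of order $nT/\tau^2$. Large coefficients alone cannot explain the improvement, since Theorem \ref{thm:main} places no bound on them.
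\end{remark}

Let $\Gamma^*$ be the infimum of the gains of all protocols that are SISS over $\Sigma(T,\tau)$, and let $\Gamma^*_{\rm st}$ be the infimum over static protocols. Theorems \ref{thm:info}, \ref{thm:box}, \ref{thm:main} and \ref{thm:dyn}, together with Remark \ref{rem:finite}, give the following summary.

\begin{coro}
Let $n\geq3$ and $T\geq40\tau$. Then
$$
\begin{array}{rcccll}
(n-1)T/4&\leq&\Gamma^*&\leq&12nT&\quad\text{for all }k,d,\\[3pt]
(n-1)T/4&\leq&\Gamma^*_{\rm st}&\leq&8\sqrt d\,nT&\quad\text{if }\min\{k,d\}=1,\\[3pt]
2^{\lfloor(n-1)/2\rfloor}T/48&\leq&\Gamma^*_{\rm st}&<&\infty&\quad\text{if }\min\{k,d\}\geq2 .
\end{array}
$$
\end{coro}

\subsection{Proof of Theorem \ref{thm:dyn}}

Let $s=\|q\|_\infty$ and $\varepsilon=2\theta s=\delta s/N$. Fix an epoch, and renumber its slots as $0,\dots,2N-1$. For each node $j$, put
$$
e_j(p)=|x_j(t_p)|_{\cL(y(t_p))},\qquad\lambda_j(p)=|c_j|\ \text{ at time }t_p .
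$$
Here $c_j=0$ for leaders, and $\lambda_j(2N)$ is the value before the reset.

For a follower $j\in\cO_i(p)$, the difference $c_{ij}-c_j$ is the integral of $w_j-w_i$ over $[t_p,t_p+\theta]$. For a leader, its velocity takes the place of $w_j$. Hence
\begin{equation}\label{meas}
|c_{ij}-c_j|\leq\varepsilon .
\end{equation}
Moreover, $x_i(t_{p+1})=x_i(t_p)+a+\int_{t_p}^{t_{p+1}}w_i$ and $x_j(t_p)=x_i(t_p)+r_{ij}$. With (\ref{hull}), this gives
\begin{equation}\label{move}
e_i(p+1)\leq e_j(p)+|a-r_{ij}|+\delta s,\qquad j\in\cO_i(p).
\end{equation}

An interval of length $\tau=2\delta$ contains a whole slot. Apply Lemma \ref{lem:order} to the $n$ blocks of $\lceil T/\delta\rceil$ slots in either half of the epoch, and recall that $i\in\cO_i(p)$. For each follower $i$ and each $p_1\in\{N,2N\}$, we obtain an index $p_0\in[p_1-N,p_1)$, a leader $j_{p_0}$, and followers $j_{p_0+1},\dots,j_{p_1}=i$ such that
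\begin{equation}\label{path}
j_p\in\cO_{j_{p+1}}(p),\qquad p_0\leq p<p_1 .
\end{equation}

\medskip\noindent{\bf First phase.}
For $p<N$, the length $\lambda_i(p+1)$ is the diameter of the candidate set of $i$. By (\ref{meas}) and (\ref{move}), every $j\in\cO_i(p)$ satisfies
$$
\lambda_j(p)\leq\lambda_i(p+1)+\varepsilon,\qquad e_i(p+1)\leq e_j(p)+\lambda_i(p+1)+\delta s .
$$
Take a sequence (\ref{path}) with $p_1=N$. The first inequality gives $\lambda_{j_p}(p)\leq\lambda_i(N)+\delta s$ along it. Summing the second, and using $e_{j_{p_0}}(p_0)=0$, we obtain
\begin{equation}\label{cert}
e_i(N)\leq N\big(\lambda_i(N)+2\delta s\big),\qquad i\in\cV_F .
\end{equation}

\medskip\noindent{\bf Second phase.}
For $p\geq N$, (\ref{meas}) gives $\lambda_i(p+1)\leq\lambda_j(p)+\varepsilon$ for every $j\in\cO_i(p)$. Along a sequence (\ref{path}) with $p_1=2N$, this yields
\begin{equation}\label{short}
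\lambda_i(2N)\leq N\varepsilon=\delta s .
\end{equation}
The node $j$ that $i$ actually chooses in slot $p$ has $a=r_{ij}$. For that node,
$$
\lambda_j(p)\leq\lambda_i(p+1)+\varepsilon,\qquad e_i(p+1)\leq e_j(p)+\delta s .
$$
Follow these choices backward from follower $i$ at time $t_{2N}$, stopping at a leader or at time $t_N$. If we reach a leader, then $e_i(2N)\leq N\delta s$. Otherwise we reach a follower $j$ at time $t_N$. By (\ref{short}) it has $\lambda_j(N)\leq2\delta s$, so $e_j(N)\leq4N\delta s$ by (\ref{cert}). In either case,
\begin{equation}\label{end}
e_i(2N)\leq5N\delta s ,
\end{equation}
whatever the positions at the start of the epoch.

\medskip\noindent{\bf Intermediate times.}
Let $E(p)$ be the largest distance to $\cL(y(t_p))$ among the points $x_i(t_p)$ and $x_i(t_p)+c_i$, $i\in\cV_F$. Because of the reset, $E(0)$ is the tracking error at the start of the epoch. By (\ref{meas}), each candidate of $i$, translated by $x_i(t_p)$, is within $E(p)+\varepsilon$ of $\cL(y(t_p))$.

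During slot $p$, the point $x_i(t)-\int_{t_p}^tw_i$ is a convex combination of these translated candidates. The two new endpoints are translated candidates shifted by $\int_{t_p}^{t_{p+1}}w_i$. By convexity and (\ref{hull}), both $E(p+1)$ and the tracking error during the slot are at most $E(p)+\varepsilon+\delta s$. So within an epoch the error exceeds its starting value by at most
$$
2N(\varepsilon+\delta s)=2\delta s+2N\delta s\leq3N\delta s .
$$

The error is thus at most $|x(0)|_{\cL(y(0))}+3N\delta s$ in the first epoch. By (\ref{end}), it is at most $8N\delta s$ afterwards. Finally, $N\delta\leq n(T+\tau/2)\leq3nT/2$. This proves both estimates, and (\ref{siss}) holds with $\beta(r,t)=re^{1-t/(3nT)}$. \hfill$\square$

\section{Conclusions}

For followers with a common clock and known $n,T,\tau$, where $T\geq40\tau$, the best SISS gain over $\Sigma(T,\tau)$ is of order $nT$ for every number of leaders and every dimension. Relative position sensing and local memory suffice to attain it. Among locally Lipschitz static protocols, a gain linear in $n$ is attainable for one leader or on the line, and the gain is at least exponential in every other case.

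Two questions are left open. Under a prescribed dwell time, our exponential bound covers only anonymous laws with directional derivatives at the origin, and we do not know whether these assumptions can be removed. We also do not know whether order $nT$ can be attained without messages when the followers have no common clock or do not know $nT$.

\section*{Appendix}

\noindent{\bf A.1\; Proof of Lemma \ref{lem:key}}

\smallskip
Fix a key $\kappa$ and a pool follower $i^*$. Start a random walk at $i^*$ at the end of round $H$, and run it backward through the slots. If its current node $i$ is a listener with source $j$ in slot $p$, it jumps to $j$ with probability $\alpha_{ij}^p$. Otherwise it stays. The node $i_m$ is absorbing.

Expanding (\ref{ideal}) expresses the final value of $\bar\eta_{i^*}$ through this walk. In case (a), it is $E/H$ times the expected number of drift intervals passed before absorption. In case (b), it is $E$ times the probability of no absorption. It suffices to find a key for which the absorption probability is at most $1/2$.

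From the pool, the walk can jump only to $i_0$, and only in a slot $\ast$. From $i_\ell$, it can jump only to $i_{\ell+1}$ or to the pool. Consider a walk placed at $i_0$ at the starting time of slot $\ast$ of round $\nu$. Let $Q_\nu(\kappa)$ be the probability that it makes $m$ further jumps and that these are $i_0\to i_1\to\dots\to i_m$. By considering the last departure from the pool, we get
$$
\Pr(\text{absorption})\leq\sum_{\nu=1}^HQ_\nu(\kappa).
$$

We claim that $\sum_\kappa Q_\nu(\kappa)\leq1$. Run backward through the same slots and build a random word, starting from the empty word. Suppose the current word is $(b_1,\dots,b_\ell)$ with $\ell<m$. In a slot $p$ with label $(\ell\bmod2,b)$, append $b$ with probability $\alpha_{ij}^p$. In the general case, take $j=g(\ell+1,b)$ and $i=g(\ell,b_\ell)$, with $i=i_0$ if $\ell=0$. In the anonymous case, the indices $i,j$ are irrelevant. In other slots, do nothing.

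This process does not depend on the key. While its word is a prefix of $\kappa$, it has the same transition probabilities as the walk along the chain of $\kappa$, and a wrong letter corresponds to a jump into the pool. Thus $Q_\nu(\kappa)$ is the probability that the final word equals $\kappa$. This proves the claim.

The average of $\sum_\nu Q_\nu(\kappa)$ over all keys is therefore at most $H\Delta^{-m}\leq1/2$. Some key does at least as well as the average, and the bound does not depend on $i^*$. \hfill$\square$

\bigskip
\noindent{\bf A.2\; Proof of Lemma \ref{lem:line}}

\smallskip
Run a continuous-time walk $Z$ backward from node $0$ at time $HT/2$. When its current node $i$ sees $i\pm1$, it jumps there at rate $a^\pm(t)$. Then $\bar\zeta_0(HT/2)$ is the expected time that elapses before $Z$ reaches $\pm m$ or time $0$. It suffices to show that $Z$ reaches $\pm m$ with probability at most $1/2$. For this purpose, extend the pattern of arcs to all integers and remove the absorption.

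Consider a round with $A:=\sum_bA_b^+\geq\sum_bA_b^-$; the other case is symmetric. Put $B^\pm=A_{b'}^\pm+A_{b''}^\pm$. By the choice of $b'$ and $b''$,
$$
B^++B^-\leq\tfrac28\cdot2A=A/2 .
$$
By parity, $|Z|$ increases at most once in each of the slots $b'$ and $b''$. It does not increase in the other slots. Let $V=2^{|Z|}$. There are three possibilities for the round.
\begin{itemize}
\item The walk visits $0$. Then it leaves the round with $V\leq4$.
\item The walk stays positive. Then $V$ does not increase.
\item The walk stays negative. Generate its jumps by Poisson clocks with rates $a^\pm$. Then $|Z|$ increases by at most $X-Y$, where $X$ and $Y$ are independent Poisson variables with means $B^-$ and $A-B^+$. These satisfy
$$
\mathbb E\,2^{X-Y}=\exp\big(B^--(A-B^+)/2\big)\leq1 .
$$
\end{itemize}

Let $V_\nu$ be the value of $V$ after the walk has passed $\nu$ rounds. The three cases show that the conditional expectation of $V_{\nu+1}$, given the walk so far, is at most $V_\nu+4$. Hence $V_\nu+4(H-\nu)$, $0\leq\nu\leq H$, is a nonnegative supermartingale with initial value $1+4H\leq5H$.

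To reach $\pm m$ in some round, the walk must enter that round with $|Z|\geq m-2$. By the maximal inequality for nonnegative supermartingales, this has probability at most $5H/2^{m-2}=5/16<1/2$. \hfill$\square$

\end{document}
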